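# Blackwell Q-learning with Optimal Time and Regret for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much time and how much regret are needed to learn the optimal $Q$ table and policy of a discounted Markov decision process (MDP) from one trajectory. We first show that Blackwell $Q$-learning, as proposed by Li, Peng and Zhu, can converge to a suboptimal policy. We then apply the approachability idea to visit counts and obtain a model-free scheme that converges almost surely in every communicating MDP. Consider $S$ states, $A$ actions, diameter $D$, horizon $H=1/(1-\gamma)$ and optimal value span $B-1$. Beyond a burn-in linear in $SA$, the scheme uses at most $T$ steps, incurs regret at most $R$, and has error
$$\tilde O\Big(\sqrt{SA\,BH\,(H/T+D/R)}\Big).$$
A lower bound shows that the dependence on every parameter is optimal up to logarithms.

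## I. Introduction

An agent that learns while acting pays for information in two ways. It spends time reaching the states it needs to observe, and it loses reward on the way. The Markov decision process (MDP) is the standard model of this problem, and $Q$-learning [2] solves it provided that every state-action pair is tried often enough. How to arrange these trials is left to the designer.

Blackwell approachability [3], which studies how to steer a vector-valued payoff into a target set, suggests one answer. Following the no-regret approach of Kash, Sullins and Hofmann [4], Li, Peng and Zhu [1] proposed Blackwell $Q$-learning, in which actions are drawn by regret matching and no exploration rate is tuned. Their main result [1, Proposition 4] asserts that the $Q$ table and the policy converge almost surely to the optimum. It gives no rate.

Most quantitative results for a single trajectory depend on the smallest stationary probability of an exploratory policy, which can be exponentially small in $S$. This applies to variance-reduced $Q$-learning [5] and to recent analyses of on-policy $Q$-learning [6] and actor-critic methods [7] under minimal assumptions. For online $Q$-learning without bonuses, [8] proves regret close to $T^{9/10}$. With a simulator, accuracy $\epsilon$ takes $\tilde O(SA\min\{D,H\}H^2/\epsilon^2)$ samples [9], [10]. The work closest to ours is the model-based method of Tarbouriech et al. [11], which reproduces a simulator along a trajectory at a cost of $\tilde O(D)$ steps per sample. The combination has leading term $\tilde O(D\min\{D,H\}SAH^2/\epsilon^2)$, the best bound in these parameters known to us. The conflict between regret and estimation has been studied for bandits in [12].

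In this paper, we repair the convergence theorem of [1] and give it a sharp quantitative form. Our contributions are as follows. 1) We show that the theorem fails as printed, and we give a modified scheme, with $O(SA)$ memory, for which its conclusion holds in every communicating MDP. 2) We prove that a small error $\epsilon$ can be reached with
$$\tilde O\Big(\frac{SA\,BH(H+D)}{\epsilon^2}\Big)\text{ steps}\qquad\text{and, simultaneously,}\qquad\tilde O\Big(\frac{SA\,BHD}{\epsilon^2}\Big)\text{ regret}.$$
3) We prove that neither bound can be improved by any learner, model-based or not. Since $B\le1+\min\{D,H\}$, the number of steps is $\tilde O(DSAH^2/\epsilon^2)$. This saves a factor $\min\{D,H\}$ over the bound above, and for $D\le H$ it is the rate available with a simulator.

Section II introduces the setting and our target set. Section III presents the scheme and its guarantees, Section IV gives the lower bound, and Section V concludes. Proofs are in the supplementary section at the end.

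## II. Background

### A. Markov Decision Process

Consider an MDP $\langle\mathcal S,\mathcal A,\mathbb P,r,\gamma\rangle$ with $S$ states and $A$ actions. We write $z=(s,a)$, $Z=SA$ and $H=1/(1-\gamma)$. Playing $z_t=(s_t,a_t)$ produces a fresh sample $(r_t,s_{t+1})$ from a law that depends only on $z_t$, where $r_t\in[0,1]$ has mean $r(z_t)$. There are no resets.

For a function $v$ on states, let $Pv(z)=\sum_{s'}\mathbb P(s'|z)v(s')$. The Bellman operator is $\mathcal TQ=r+\gamma P\max_aQ(\cdot,a)$. Its fixed point is $Q^*$, and $V^*=\max_aQ^*(\cdot,a)$. The *gap* of a pair and the *regret* of a run are
$$\Delta(s,a)=V^*(s)-Q^*(s,a),\qquad \mathrm{Reg}=\sum_t\Delta(z_t).$$

We assume that the MDP is communicating. Let $D\ge1$ be the smallest number such that any state can be reached from any other in expected time at most $D$. This assumption is implied by the existence of an irreducible aperiodic policy, which is assumed in [1].

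Put $B=1+\max V^*-\min V^*$. Travelling from $s$ to $s'$ in a time $\tau$ of mean at most $D$ gives $V^*(s)\ge\mathbb E[\gamma^\tau]V^*(s')\ge V^*(s')-D$. Hence $B\le1+\min\{D,H\}$. The Bellman equation also gives $\Delta\le B$.

Finally, fix a deterministic optimal policy $\pi^*$. Let $P^*$ be its transition matrix on pairs and $U=(I-\gamma P^*)^{-1}$. The matrix $U$ is nonnegative, with row sums $H$. Operations on vectors and inequalities between them are entrywise.

### B. Blackwell Approachability

A Blackwell strategy computes a direction from the accumulated vector payoff and then plays so that the next payoff is favorable in that direction. Regret matching takes the positive part of the regret vector as its direction. More generally, the direction may be the gradient of a potential [13].

Our accumulated payoff is the vector of visit counts. The following notion describes the counts that the dynamics can sustain.

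**Definition 1 (Flow).** A vector $x\in\mathbb R_+^Z$ is a flow if $\sum_ax(s',a)=\sum_zx(z)\mathbb P(s'|z)$ for every $s'$.

The expected counts of a walk that ends at its starting state, after a stopping time of finite mean, form a flow. Every flow satisfies
$$\sum_{s,a}x(s,a)\big[V^*(s)/H-r(s,a)\big]=\langle x,\Delta\rangle.\tag{1}$$

**Definition 2 (Target Set).** For $\Lambda\ge1$ and $m>0$,
$$\mathcal D_{\Lambda,m}=\Big\{N\in\mathbb R_+^Z:\ \Big\langle x,\frac m{N+1}\Big\rangle\le\langle x,5+\Lambda\Delta\rangle\text{ for every flow }x\Big\}.$$

This set is convex, and the agent does not know it. It asks for many samples along routes that are short and have small gaps, with $\Lambda$ as the exchange rate between time and regret. Without the gap term, it is an approximate optimality condition for the potential $\sum_z\log(N(z)+1)$, as in optimal design [14]. That design was used for reward-agnostic episodic exploration in [15]. The next lemma explains our choice.

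**Lemma 1.** If $N\in\mathcal D_{\Lambda,m}$, then $\big\|U\frac1{N+1}\big\|_\infty\le9(H+\Lambda D)/m$.

The diameter is added to the horizon because one trip to a pair is followed by $H$ useful steps.

## III. Blackwell Q-learning

### A. Regret Matching on Values: Loss of Exploration

The scheme of [1] sets $V_k(s)=\langle\pi_k(s),Q_k(s)\rangle$ and draws $a$ with probability proportional to $[Q_k(s,a)-V_k(s)]^+$, arbitrarily if all these numbers vanish. It moves $Q_k(s,a)$ toward the observed reward plus $\gamma V_k(s')$ with step size $\alpha$. It moves $\pi_k(s)$ toward the drawn action with step size $\beta$. Both step sizes are indexed by visit counts. With two actions this sampling rule is greedy, so it has the familiar weakness of greedy play.

**Proposition 1.** There is an MDP with one state and two actions with the following property. For every $Q_0>0$, every fully mixed $\pi_0$, and all non-summable step sizes $\alpha(i)\in(0,1]$ and $\beta(i)\in(0,1)$, the policies of this scheme converge to a suboptimal policy with positive probability.

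The analysis in [1] uses a positive lower bound on the relative update frequencies, which the sampling rule does not provide. We therefore replace the sampling rule. To obtain the optimal rate, we also modify the $Q$ update.

### B. Approachability of Visit Counts: Online Learning

The inputs are a time budget $T\ge2$ and a regret budget $R$ with $R\le T\le HR$. Neither $D$ nor $B$ is needed. Put $\ell=\lceil4\log T\rceil$ and $K=\lceil2H\rceil$. The scheme has two timescales. An auxiliary table $G$ changes at every step and selects actions, while $Q$ changes only after a stretch of play that we call a *sweep*.

A sweep has parameters $(V,\Lambda,n)$, where $V$ is an estimate of $V^*$. It sets
$$d=\max\Big\{1,\sqrt{\frac n{2^{13}\Lambda^3Z\ell}}\Big\},\qquad\eta=\frac1{72\Lambda^2d\ell},\qquad m=\frac n{8Z\ell},$$
and starts from the current state with $G_0=0$. Let $N_t(z)$ count the plays of $z$ in this sweep before step $t$, and let
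$$w_t=\frac m{N_t+1},\qquad W_t(s)=\max_aG_t(s,a),\qquad c_t=\frac{V(s_t)}H-r_t.$$
The agent plays $a_t\in\arg\max_aG_t(s_t,a)$ and updates the visited entry:
$$G_{t+1}(z_t)=(1-\eta)G_t(z_t)+\eta\big[w_t(z_t)-2-\Lambda c_t+W_t(s_{t+1})\big].\tag{2}$$
The sweep ends at the first time $\tau$ at which $\min_zG_\tau(z)<-14\Lambda d$ or $\tau=\lfloor n\rfloor$. The direction $w_t$ is a multiple of the gradient of the logarithmic potential, and (2) learns the response to it. Exploration through a per-step penalty goes back to Koenig and Simmons [16].

Each sweep also estimates, at every pair, the mean of one function $f(r_t,s_{t+1})\in[0,b]$. From the count $N=N_\tau(z)$, the sample mean $\bar f$ and the unbiased sample variance $\hat\sigma^2$, it returns
$$\mathsf L[f](z)=\bar f-\hat\sigma\sqrt{2\ell/N}-3b\ell/(N-1),\tag{3}$$
or $0$ if $N\le1$.

The slow timescale starts from $Q=0$ and runs phases $i=0,\dots,\ell-1$, with
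$$\epsilon_i=H2^{-i},\qquad\Lambda_i=\min\{2^i,T/R\},\qquad n_i=\Lambda_iR/(2\ell).$$
Within phase $i$, let $Q_0$ be the incoming table and $V_k=\max_aQ_k(\cdot,a)$. For $k=0,\dots,K-1$, compute
$$\begin{aligned}
y_0&=\mathsf L[r_t+\gamma V_0(s_{t+1})]&&\text{by a sweep }(V_0,\Lambda_i,n_i),\ b=H,\\
y_k&=y_{k-1}+\mathsf L[\gamma(V_k-V_{k-1})(s_{t+1})]&&\text{by a sweep }(V_0,\Lambda_i,n_i/K),\ b=\epsilon_i/H,\text{ if }k\ge1,
\end{aligned}$$
$$Q_{k+1}=\operatorname{median}\{Q_k,\ y_k,\ Q_k+\epsilon_i/H\}.\tag{4}$$
The next phase starts from $Q_K$. The output is the final table $\hat Q$ and its greedy policy $\hat\pi$.

Update (4) is the monotone variance-reduced iteration of Sidford et al. [17], with the truncation of Jin et al. [18]. Here it must work with unequal, adaptively chosen sample sizes. The scheme stores $O(SA)$ numbers and takes at most $\sum_i2n_i\le T$ steps.

#### 1) Convergence of the fast timescale

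While the counts are outside the target set, some flow is profitable for (2), and this keeps $G$ above the stopping level. On the other hand, time and regret both lower the sum of the entries of $G$. A sweep must therefore stop early, and it can stop only inside the target set.

**Proposition 2.** Suppose that $0\le V\le V^*\le V+H/\Lambda$ and $2^{13}\Lambda^3D^2Z\ell\le n\le T$. From any starting state, with probability at least $1-3ZTe^{-\ell}$, a sweep $(V,\Lambda,n)$ satisfies
$$\tau+\Lambda\,\mathrm{Reg}\le n/2\qquad\text{and}\qquad N_\tau\in\mathcal D_{\Lambda,m}.$$

#### 2) Convergence of the slow timescale

We call a sweep *successful* if the conclusions of Proposition 2 hold and
$$0\le\mathbb Ef-\mathsf L[f]\le4\sigma_f\sqrt{\frac\ell{N_\tau+1}}+\frac{30b\ell}{N_\tau+1},\tag{5}$$
where $\mathbb Ef$ and $\sigma_f$ are the vectors of true means and standard deviations. We impose the burn-in condition
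$$R\ge2^{22}\ell^3ZH\,(H+DT/R)^2.\tag{6}$$

**Lemma 2.** Assume (6), and let $\theta_i=144Z\ell^3(H/\Lambda_i+D)/R$. Suppose that phase $i$ starts with $0\le Q_0\le\mathcal TQ_0$ and that its sweeps are successful. Then $Q_0\le Q_K\le\mathcal TQ_K\le Q^*$. If also $\|Q^*-Q_0\|_\infty\le\epsilon_i$ and $\epsilon_i\ge60\sqrt{HB\theta_i}$, then $\|Q^*-Q_K\|_\infty\le\epsilon_i/2$.

A more accurate table permits a larger $\Lambda$ in Proposition 2, and a larger $\Lambda$ provides more samples for the same regret. Iterating gives our main result.

**Proposition 3 (Main Result).** In every communicating MDP, if $R\le T\le HR$ and (6) holds, then with probability at least $1-T^{-2}$ the scheme has $\mathrm{Reg}\le R$ and
$$\max\big\{\|\hat Q-Q^*\|_\infty,\ \|V^*-V^{\hat\pi}\|_\infty\big\}\le720\sqrt{\ell^3\,SA\,BH\Big(\frac HT+\frac DR\Big)}.\tag{7}$$

The restriction $T\le HR$ costs only a constant factor, since $H/T\le D/R$ at $T=HR$. Taking $T/R=\max\{1,H/D\}$ gives the two bounds in the introduction for $\epsilon\le\sqrt{BD}/(H+D)$. Taking $T=R$ gives the time bound for $\epsilon\le\sqrt{B/(H+D)}$.

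To remove the budgets, repeat the following for $j=1,2,\dots$, starting from any deterministic policy $\pi$:

1. Run the scheme with $T=R=2^j$ and adopt its output $\hat Q$.
2. At each state with $\hat Q(s,\pi(s))<\max_a\hat Q(s,a)-2^{-j/3}$, replace $\pi(s)$ by a greedy action.
3. Follow $\pi$ for $j2^j$ steps.

Let $(Q^{(t)},\pi^{(t)})$ be the table and the policy adopted by time $t$.

**Proposition 4.** In every communicating MDP, almost surely, $\pi^{(t)}$ equals one fixed optimal policy for all large $t$, and
$$\|Q^{(t)}-Q^*\|_\infty\le C\sqrt{SA\,BH(H+D)\log^4t\,/\,t}$$
for all large $t$, with $C$ an absolute constant. The fraction of steps at which a suboptimal action is played tends to zero almost surely.

## IV. Hard Examples

In this section, we compare (7) with what any learner can achieve. The examples place the two-state chains of Jaksch, Ortner and Auer [19] at the leaves of a tree. Each chain ejects the agent after about $H$ steps, and re-entering costs regret of order $D$.

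**Proposition 5.** Let $S\ge3$, $A\ge2$, $16\le B\le H$ and $D\ge4B+6\log_2S$. Consider the MDPs with at most $S$ states, $A$ actions, diameter at most $D$ and optimal value span at most $B-1$. Suppose that on each of them a learner takes at most $T$ steps, has expected regret at most $R$, and outputs a table $\hat Q$ and a stationary policy $\hat\pi$. Then on some MDP of the class, with probability at least $1/4$,
$$\|\hat Q-Q^*\|_\infty\ge2^{-12}\min\Big\{B,\sqrt{SA\,BH\Big(\frac HT+\frac DR\Big)}\Big\}.$$
The same statement holds for $\|V^*-V^{\hat\pi}\|_\infty$.

Under the hypotheses of Proposition 3, the square root is the smaller term, and our scheme has expected regret at most $R+B/T\le2R$. The two bounds therefore agree up to a factor $O(\log^{3/2}T)$.

## V. Conclusion

We have shown that regret matching on estimated values does not explore enough, and that steering the visit counts toward a gap-weighted target set does. The resulting model-free scheme converges almost surely in every communicating MDP, and its error is minimax optimal, up to logarithms, in time and regret at once. The constants are not optimized, and the matching bounds hold only beyond the burn-in (6). Finding the optimal burn-in remains open.

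## Supplementary: Proofs

### A. Proof of Lemma 1

Fix $z=(s,a)$. Play $z$ and then follow $\pi^*$, stopping with probability $1-\gamma$ after each step. Then return to $s$ as fast as possible. The expected counts form a flow $x\ge U(z,\cdot)$ of total mass at most $H+D$.

The first part of the walk has total gap $\Delta(z)\le2D$. For the return trip, use the identity
$$V^*(s_t)/H-r_t=\big[V^*(s_t)-r_t-\gamma V^*(s_{t+1})\big]+\gamma\big[V^*(s_{t+1})-V^*(s_t)\big].\tag{8}$$
The left side is at most $1$, the first bracket has conditional mean $\Delta(z_t)$, and the second telescopes. So the expected total gap of the return trip is at most $D+B-1\le2D$. Therefore
$$m\sum_{z'}\frac{U(z,z')}{N(z')+1}\le5(H+D)+4\Lambda D\le9(H+\Lambda D).\qquad\blacksquare$$

### B. Proof of Proposition 1

Let action 1 pay $1/2$, and let action 2 pay a Bernoulli reward of mean $3/4$. The table stays positive, so $Q_k(1)\ge q:=\min\{Q_0(1),1/2\}$ for all $k$. The policy stays fully mixed, so action 2 can be drawn only when $Q_k(2)\ge Q_k(1)$. In that case $V_k\le Q_k(2)$. A zero reward at the $i$-th play of action 2 thus multiplies $Q_k(2)$ by at most $1-(1-\gamma)\alpha(i)$.

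Choose $M$ with $Q_0(2)\prod_{i\le M}(1-(1-\gamma)\alpha(i))<q$, and draw the rewards of action 2 in advance. With probability $4^{-M}$, the first $M$ are zero. Then action 2 is played at most $M$ times, and $\sum_i\beta(i)=\infty$ gives $\pi_k(1)\to1$. $\blacksquare$

### C. Proof of Proposition 2

The hypothesis gives $d\ge D$ and $n=2^{13}\Lambda^3d^2Z\ell$. Put
$$c(s,a)=V(s)/H-r(s,a),\qquad\rho_t=w_t-\Lambda c-5.$$
Both $c$ and $c_t$ lie in $[-1,1]$, so $\rho_t\ge-6\Lambda$. Call $t$ *open* if $\langle x,\rho_t\rangle>0$ for some flow $x$. The vector $\rho_t$ is determined before step $t$ and is nonincreasing in $t$. Hence the open times form an initial interval.

*Step 1: a comparison function.* For open $t$, set $h^0=0$ and
$$h^{k+1}(s)=\max_a\min\{0,\rho_t(s,a)+Ph^k(s,a)\}.$$
This sequence is nonincreasing, and each $h^k$ has a zero. Indeed, if $h^{k+1}<0$ everywhere, then $h^{k+1}(s)\ge\rho_t(s,a)+Ph^{k+1}(s,a)$ for all pairs. Summing against any flow $x$ gives $\langle x,\rho_t\rangle\le0$, contrary to openness.

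The zero sets are nested, so they share a state $s^\circ$. Let $u(s)\le D$ be the minimal expected time to reach $s^\circ$. It satisfies $u(s)=1+\min_aPu(s,a)$ for $s\ne s^\circ$, and induction gives $h^k\ge-6\Lambda u$.

Let $h_t=\lim_kh^k$ and $q_t=\min\{0,\rho_t+Ph_t\}$. Then
$$h_t(s)=\max_aq_t(s,a),\qquad-12\Lambda d\le q_t\le0.$$
The construction is monotone in $\rho_t$, so $q_t$ is nonincreasing in $t$.

Put $L=72\Lambda^2d$ and $\psi(v)=-L\log(1-v/L)$. On $[-12\Lambda d,0]$ we have $v\le\psi(v)\le0$ and $1-1/(6\Lambda)\le\psi'(v)\le1$. Treating the cases $\rho_t\ge0$ and $-6\Lambda\le\rho_t<0$ separately gives
$$\psi(q_t)\le\psi(Ph_t)+\rho_t+1.\tag{9}$$

*Step 2: the noise.* Let $\zeta_t=\psi(Ph_t(z_t))-\psi(h_t(s_{t+1}))$ for open $t$, and $\zeta_t=0$ otherwise. Since $e^{-\psi(v)/L}=1-v/L$ is affine, $e^{\zeta_t/L}$ has conditional mean $1$. Also let $\zeta'_t=\Lambda(r(z_t)-r_t)$.

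Starting from zero, define $X_{t+1}(z_t)=(1-\eta)X_t(z_t)+\eta\zeta_t$, with the other entries unchanged. Define $X'$ from $\zeta'$ in the same way.

Fix $z$. Let $Y_i$ be the value of $e^{\ell X(z)}$ after the $i$-th play of $z$, and $0$ if that play does not occur. Since $\ell\eta=1/L$ and $Y_0=1$, Jensen's inequality gives
$$\mathbb EY_{i+1}\le\mathbb E\big[Y_i^{1-\eta}\big]\le(\mathbb EY_i)^{1-\eta}\le1.$$
So $X(z)>1$ after the $i$-th play with probability at most $e^{-\ell}$. The squared weights in $X'(z)$ sum to at most $\eta$, so Hoeffding's inequality gives the corresponding bound $e^{-2/(\eta\Lambda^2)}\le e^{-\ell}$. Outside an event of probability $2ZTe^{-\ell}$, we therefore have $X_t\le1$ and $X'_t\le1$ throughout the sweep.

*Step 3: the table stays high at open times.* We claim that
$$G_t\ge\psi(q_t)-X_t-X'_t\quad\text{for every open }t\le\tau.\tag{10}$$
This holds at $t=0$ if that time is open. If it holds at $t$, then $W_t\ge\psi(h_t)-2$. By (9), the bracket in (2) satisfies
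$$\rho_t(z_t)+3-\zeta'_t+W_t(s_{t+1})\ge\rho_t(z_t)+1+\psi(Ph_t(z_t))-\zeta_t-\zeta'_t\ge\psi(q_t(z_t))-\zeta_t-\zeta'_t.$$
If $t+1$ is open, averaging with (10) and using $q_{t+1}\le q_t$ proves the claim at $t+1$. In particular, $G_t\ge-12\Lambda d-2\ge-14\Lambda d$ at open times.

*Step 4: time and regret.* We have $W_t(s_{t+1})\le W_{t+1}(s_{t+1})+3\eta\Lambda$. Indeed, the row of $s_{t+1}$ changes only if $s_{t+1}=s_t$, and then its maximal entry falls by at most $\eta(2+\Lambda)$. Sum (2) over $t<\tau$ and use $G_t(z_t)=W_t(s_t)$ to obtain
$$\sum_{t<\tau}(2+\Lambda c_t)\le\sum_{t<\tau}w_t(z_t)+3\eta\Lambda\tau+W_\tau(s_\tau)-\frac1\eta\sum_zG_\tau(z).$$
The first term on the right is at most $mZ(1+\log n)\le n/8$, and the second is at most $n/24$. By the stopping rule, $G_\tau\ge-14\Lambda d-3\eta\Lambda\ge-15\Lambda d$. The last two terms form a combination of the entries of $-G_\tau$ with coefficients in $[0,1/\eta]$. They are thus at most $15\Lambda dZ/\eta\le n/7$.

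For the left side, use (8) and $V\ge V^*-H/\Lambda$. Given the past, the first bracket in (8) ranges over an interval of length at most $B$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-e^{-\ell}$,
$$\Lambda\sum_{t<\tau}c_t\ge\Lambda\,\mathrm{Reg}-\tau-\Lambda B\big(1+\sqrt{n\ell/2}\big)\ge\Lambda\,\mathrm{Reg}-\tau-n/20.$$
The last step uses $\Lambda B\le2\Lambda d\le2\sqrt{n/(2^{13}\ell)}$. Combining these bounds gives $\tau+\Lambda\,\mathrm{Reg}\le n/2$.

In particular $\tau<\lfloor n\rfloor$, so the sweep ended because an entry of $G$ fell below $-14\Lambda d$. By Step 3, $\tau$ is not open. For every flow $x$, (1) and $V\le V^*$ now give
$$\langle x,w_\tau\rangle\le\langle x,5+\Lambda c\rangle\le\langle x,5+\Lambda\Delta\rangle.\qquad\blacksquare$$

### D. Proof of Lemma 2

Write $\epsilon=\epsilon_i$ and $\theta=\theta_i$. Let $\xi_k=\mathbb Ef-\mathsf L[f]\ge0$ be the error of sweep $k$, and let $\xi=\sum_{k<K}\xi_k$. Then $\mathcal TQ_k-\xi\le y_k\le\mathcal TQ_k$. By induction,
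$$Q_k\le Q_{k+1}\le\max\{Q_k,y_k\}\le\mathcal TQ_k\le\mathcal TQ_{k+1}.$$
Iterating $\mathcal T$ gives $\mathcal TQ_K\le Q^*$, which proves the first assertion.

For the second, we claim that $Q^*-Q_k\le U\xi+\gamma^k\epsilon$. This holds for $k=0$. For the induction step, note that $Q_{k+1}\ge\min\{y_k,Q_k+\epsilon/H\}$, while
$$Q^*-y_k\le\gamma P^*(Q^*-Q_k)+\xi\le U\xi+\gamma^{k+1}\epsilon,$$
$$Q^*-Q_k-\epsilon/H\le U\xi+\gamma^k\epsilon-(1-\gamma)\epsilon\le U\xi+\gamma^{k+1}\epsilon.$$

It remains to bound $U\xi$. By Lemma 1, the quantity $\chi=\ell\,\|U\frac1{N_\tau+1}\|_\infty$ is at most $\theta$ for sweep $0$ and at most $K\theta\le3H\theta$ for the others. By (5) and the Cauchy–Schwarz inequality,
$$\|U\xi_k\|_\infty\le4\sqrt{\chi\,\|U\sigma_f^2\|_\infty}+30b\chi.\tag{11}$$

For sweep $0$ we use a total variance argument, as in [9], [10]. Let $v=V^*-\min V^*$, and let $\sigma_*^2(z)$ be the variance of $\gamma V^*(s')$ given $z$. At $z=(s,\pi^*(s))$ we have $\gamma Pv(z)=v(s)-r'$ with $r'\le1$. Hence
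$$\sigma_*^2(z)\le\gamma P(v^2)(z)-v(s)^2+2(B-1).$$
The expected discounted sum along $\pi^*$ telescopes to at most $2H(B-1)$. An arbitrary first pair adds at most $(B-1)^2\le H(B-1)$, so $U\sigma_*^2\le3H(B-1)$. Since $\sigma_f\le1/2+\sigma_*+\epsilon/2$, we get $U\sigma_f^2\le9HB+H\epsilon^2$.

For each of the remaining $K-1\le2H$ sweeps, $\sigma_f\le\epsilon/(2H)$. Summing (11) gives
$$\|U\xi\|_\infty\le12\sqrt{HB\theta}+30H\theta+\epsilon\big(4\sqrt{H\theta}+7H\sqrt\theta+180H\theta\big).$$
Condition (6) gives $H\sqrt\theta\le12/2^{11}$. Therefore $\|U\xi\|_\infty\le13\sqrt{HB\theta}+\epsilon/8$. As $\gamma^K\le e^{-2}$, the final error is at most $(13/60+1/8+e^{-2})\epsilon<\epsilon/2$. $\blacksquare$

### E. Proof of Proposition 3

We use two results of Maurer and Pontil [20, Theorems 4 and 10] for $N\ge2$ independent, identically distributed samples in $[0,b]$:

- With probability at least $1-4e^{-\ell}$, $\ |\bar f-\mathbb Ef|\le\hat\sigma\sqrt{2\ell/N}+7b\ell/(3(N-1))$.
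- With probability at least $1-e^{-\ell}$, $\ \hat\sigma\le\sigma_f+b\sqrt{2\ell/(N-1)}$.

Together they imply (5), which is trivial for $N\le1$. The function $f$ is fixed when a sweep begins, and the successive outcomes at each pair may be drawn in advance. A union bound over pairs and sample sizes shows that (5) holds at the random counts $N_\tau$, except with probability $5ZTe^{-\ell}$.

Let $\epsilon^*$ be the right side of (7). Let $i^*$ be the first index with $2^i>T/R$ and $\epsilon_i<\epsilon^*$. Since $2^\ell>T$, we have $i^*\le\ell$. We check that $\epsilon_i\ge60\sqrt{HB\theta_i}$ for every $i<i^*$.

If $2^i>T/R$, then $60\sqrt{HB\theta_i}=\epsilon^*\le\epsilon_i$. Otherwise $\epsilon_i=H/\Lambda_i\ge1$, and (6) gives
$$HB\theta_i\le\frac{144B(\epsilon_i+D)}{2^{22}(H+D)^2}\le\frac{144\,\epsilon_i}{2^{22}}\le\frac{\epsilon_i^2}{3600}.$$

By Lemma 2, as long as all sweeps are successful, phase $i$ starts with $0\le Q_0\le\mathcal TQ_0$ and with error at most $\epsilon_{\min\{i,i^*\}}\le H/\Lambda_i$. Condition (6) also gives $n_i/K\ge2^{13}\Lambda_i^3D^2Z\ell$. Thus Proposition 2 applies to every sweep whose predecessors were successful. All $K\ell$ sweeps succeed, except with probability $8ZK\ell Te^{-\ell}\le T^2e^{-\ell}\le T^{-2}$.

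On this event, $\mathrm{Reg}\le\sum_in_i/\Lambda_i\le R$ and $0\le Q^*-\hat Q\le\epsilon^*$. Finally, let $\hat V=\max_a\hat Q(\cdot,a)$. Since $\hat Q\le\mathcal T\hat Q$, we have $\hat V(s)\le(r+\gamma P\hat V)(s,\hat\pi(s))$. Iterating gives $V^{\hat\pi}\ge\hat V\ge V^*-\epsilon^*$. $\blacksquare$

### F. Proof of Proposition 4

Condition (6) holds for all large $j$. By the Borel–Cantelli lemma, almost surely all but finitely many runs satisfy $0\le Q^*-\hat Q\le\delta_j$, where $\delta_j=O\big(\sqrt{j^3ZBH(H+D)2^{-j}}\big)$.

For large $j$, we have $\delta_j<2^{-j/3}$, and $\delta_j+2^{-j/3}$ is smaller than every positive gap. From then on an optimal action is never replaced, and a suboptimal action is replaced by an optimal one. So the policy becomes constant and optimal.

If run $j$ is the last one completed by time $t$, then $t=\Theta(j2^j)$, which gives the stated rate. Up to time $t$, suboptimal actions occur only in an initial segment of finite length and in the at most $2^{j+2}$ steps spent in runs. Their fraction tends to zero. $\blacksquare$

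### G. Proof of Proposition 5

*Construction.* Take a power of two $k$ with $S/6\le k\le S/3$, and put $p=2/B$. The states are a starting state $o$, a complete binary tree with leaves $x_1,\dots,x_k$, and states $y_1,\dots,y_k$.

- At $o$, action 1 pays $1/2$ and stays. The other actions pay $0$ and move to the root with probability $4/D$, staying otherwise.
- At an internal node, all actions pay $1/2$. Action 1 goes left and the others go right.
- At $x_i$, action $a$ pays $0$. It leads to $o$, $y_i$, $x_i$ with probabilities $1-\gamma$, $\gamma p_{i,a}$, $\gamma(1-p_{i,a})$.
- At $y_i$, all actions pay $1$. Action 1 leads to $o$. The others lead to $o$, $x_i$, $y_i$ with probabilities $1-\gamma$, $\gamma p$, $\gamma(1-p)$.

In the MDP $M_0$, every $p_{i,a}$ equals $p$. In $M_{i,a}$, the single parameter $p_{i,a}$ is raised to $p+\delta$, where $\delta\le1/H$ is chosen below.

The state $o$ can be reached from any state in expected time at most $\log_2S+B/2+1$. An attempt to reach a given state from $o$ takes expected time at most $D/4+\log_2S+B/2$. It succeeds with probability at least $1/2$, since $\gamma p\ge1-\gamma$, and otherwise it ends at $o$. The diameter is thus at most $D/2+3\log_2S+3B/2+1\le D$.

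*Values.* Subtract $H/2$ from all values, and put $\omega=1-\gamma^2$. Then $1/H\le\omega\le2/H\le p\le1/8$. For $u\in[p,p+\delta]$, define
$$F_\pm(u)=\frac{\gamma^2(u-p)/\omega\pm1}{2\,[\omega+\gamma^2(p+u)]}.$$
These satisfy $-1/(4p)\le F_-\le0$ and $1/2\le F_+\le1/(2p)$.

Substitution in the Bellman equation shows that the optimal values are $0$ at $o$, $F_-(u_i)$ at $x_i$ and $F_+(u_i)$ at $y_i$, where $u_i=\max_ap_{i,a}$. An internal node has $\gamma$ times the larger value of its children. The span is therefore at most $3B/8\le B-1$, and every action at $o$ other than action 1 has gap at least $1/2$. Moreover,
$$F_-'(u)=\frac{\gamma^2(\omega+\gamma^2p)}{\omega\,[\omega+\gamma^2(p+u)]^2}\ge\frac78\cdot\frac H2\cdot\frac p{16p^2}\ge\frac{HB}{80}.\tag{12}$$

*Information.* In $M_0$, the learner tries to leave $o$ at most $2R$ times in expectation, so it leaves at most $8R/D$ times in expectation. Each play at a leaf returns to $o$ with probability $1/H$, and returns cannot outnumber departures. The expected number of plays at leaves is thus at most $\bar N=\min\{T,8HR/D\}$.

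Hence some leaf $x_i$ has two actions $a\ne a'$, each played at most $\bar N/(k(A-1))\le12\bar N/(SA)$ times in expectation. One play of a perturbed pair contributes Kullback–Leibler divergence at most
$$\frac{\delta^2}{(p+\delta)(1-p-\delta)}\le\frac{2B\delta^2}3.$$
Choose $\delta=\min\{1/H,\sqrt{SA/(64B\bar N)}\}$. By the chain rule, the divergence from the law of the run under $M_0$ to its law under $M_{i,a}$, or under $M_{i,a'}$, is at most $1/8$. By Pinsker's inequality, both total variation distances are at most $1/4$.

*Errors.* By (12), the optimal tables of $M_0$ and $M_{i,a}$ are at distance at least $\delta HB/80$. In one of these MDPs, $\hat Q$ therefore has error at least $\delta HB/160$ with probability at least $3/8$.

Any policy gives probability at most $1/2$ to one of $a,a'$ at $x_i$. If it does so for the perturbed action, its value at $x_i$ is at most $F_-(p+\delta/2)$, so it loses at least $\delta HB/160$. The laws under $M_{i,a}$ and $M_{i,a'}$ are within total variation $1/2$. In one of them, this loss occurs with probability at least $1/4$.

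Finally, $H^2/\bar N\ge(H/9)(H/T+D/R)$, so
$$\frac{\delta HB}{160}\ge\frac1{160}\min\Big\{B,\frac1{24}\sqrt{SA\,BH\Big(\frac HT+\frac DR\Big)}\Big\}.\qquad\blacksquare$$
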